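# An Approximate Max-Flow Min-Cut Theorem for Linear Time-Invariant Cooperative Estimation Using Relative Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how large cooperative estimators must be when measurement and communication follow different graphs. Each of $N$ unforced, dynamically decoupled linear agents estimates its own state from relative outputs. The agents are heterogeneous and jointly detectable, the measurement graph is any directed graph, and the communication graph is any connected undirected graph with ideal links. We introduce a cut index $\Phi$, which counts undetectable directions per link, one unstable eigenvalue at a time. Every internally stable time-invariant linear estimator needs at least $\Phi$ signals on some link. For agents of bounded order, $O((1+\Phi)\log^5N)$ signals per link and states per neighbor suffice, however many unstable eigenvalues there are. A factor of order $\log N$ is unavoidable, even for scalar agents communicating on a path.

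## 1. INTRODUCTION

The existence of distributed observers that reconstruct the whole state at every node is well understood (Park and Martins, 2017; Wang and Morse, 2018; Mitra and Sundaram, 2018). Their order can be lowered by the rank of the local output (Han et al., 2018). For a group of $N$ agents with a few sensors each, the order of every filter is still proportional to $N$, as it is for the recent observers of Cao and Yin (2026).

Wu, Ugrinovskii and Allgöwer (2014) proposed cooperative estimators to avoid this growth. Their agents measure only relative outputs and estimate only themselves and their neighbors. The design needs a set of LMIs to be feasible and the measurement and communication graphs to coincide. Separate graphs are left as future work. Later designs allow more general communication under sufficient LMI conditions (Wu et al., 2015), or exploit a sparse information matrix (De Carli et al., 2026). These works construct particular estimators. They do not determine which networks admit small ones.

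In this paper, we answer this question up to a polylogarithmic factor, for linear time-invariant (LTI) estimators and undirected communication. Take a set of agents and an unstable eigenvalue. Count the directions of their states that their own measurements cannot determine, and divide by the number of links leaving the set. Let $\Phi$ be the largest such ratio. Our main result is that the least size $d^*$ of an estimator, in signals per link and states per neighbor, satisfies

$$\Phi\le d^*\le c_0\,(n^3+\Phi)\log^5(nN)$$

for every detectable network of agents of order at most $n$. We also give networks with $n=1$, $\Phi=1/2$ and $d^*\ge(\log_2N-2)/3$. For fixed $n$, the worst-case ratio $d^*/(1+\Phi)$ is therefore $(\log N)^{\Theta(1)}$.

The index is a maximum over eigenvalues, not a sum. Different unstable modes can share the same scalar signals, even when no agent has enough states to separate them all. The $\mathcal H_\infty$ level of our estimators is finite but not optimized, and we show that at this size it cannot in general stay close to the centralized level.

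The closest cut conditions concern stabilization. Park and Sahai (2013) interpret the fixed-mode test of Anderson and Clements (1981) as an algebraic max-flow min-cut theorem, and Liu et al. (2019) remove fixed modes by exchanging enough controller states. There, information about a mode may arrive at any suitable actuator. Here each agent needs its own state, which makes the problem a multicommodity one. Our construction adapts the hierarchical decompositions of Räcke (2002) and Bienkowski et al. (2003), and the randomized routing of Valiant and Brebner (1981). The main new steps are to choose which estimates should be compared, and to route all modes at once with little memory at each node.

Section 2 introduces the setting. Section 3 states the main result and proves the lower bound, and Section 4 constructs the estimators. Section 5 shows that a logarithmic factor is necessary. Section 6 discusses an example.

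## 2. PRELIMINARIES

A number $\lambda\in\mathbb C$ is called *unstable* if $\operatorname{Re}\lambda\ge0$. For a set $S$ of nodes, $S^c$ is its complement, and $v_S$, $F_{S,S^c}$ denote the corresponding blocks of vectors and matrices. All constants in $O(\cdot)$ in Sections 2 to 6 are absolute.

### 2.1 Measurement and communication graphs

Let $V=\{1,\dots,N\}$, $N\ge2$. The *measurement graph* is given by arbitrary sets $\mathcal N_k\subset V\setminus\{k\}$. We write $p_k=|\mathcal N_k|$ and $\bar{\mathcal N}_k=\mathcal N_k\cup\{k\}$.

The *communication graph* is a simple, connected, undirected graph on $V$. Its edges are called *links*. For disjoint $U,U'\subset V$, let $e(U,U')$ be the number of links between them, and let $b(S)=e(S,S^c)$.

Let $\delta_k$ be $p_k$ plus the number of links at $k$, and let $\operatorname{vol}(S)=\sum_{k\in S}\delta_k$. Then $\delta_k\ge p_k+1$ and $\operatorname{vol}(V)<2N^2$.

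### 2.2 System model

As in the estimation problem of Wu et al. (2014), the agents have no control input:

$$\dot x_k=A_kx_k+\widetilde B_k\xi_k,\qquad z_{kj}=C_jx_j-C_kx_k+\omega\eta_{kj},\quad j\in\mathcal N_k. \tag{1}$$

Here $x_k\in\mathbb R^{n_k}$ with $n_k\le n$, $\omega>0$, and $\xi_k,\eta_{kj}\in\mathcal L_2[0,\infty)$. Agent $k$ has access to $z^{(k)}=(z_{kj})_{j\in\mathcal N_k}$. We write the undisturbed global system as $\dot x=Ax$, $z=Cx$, and put

$$\ell=\lceil\log_2(4nN^2)\rceil .$$

**Assumption 1.** The pair $(A,C)$ is detectable.

Even a centralized estimator needs this assumption. It implies that each pair $(A_k,C_k)$ is detectable.

### 2.3 Known results

Besides the integral max-flow min-cut theorem, we use three facts.

**(F1) Routing** (Linial et al., 1995; Aumann and Rabani, 1998; rounding by Raghavan and Thompson, 1987). Let $K$ pairs of nodes be given in a connected simple graph with at most $N$ nodes. Suppose that every cut with $t$ edges separates at most $\theta t$ pairs. Then the pairs can be joined by paths such that each edge lies on $O(\theta\log(2K)+\log N)$ of them.

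**(F2) Basis exchange** (Brualdi, 1969). For bases $\mathcal B,\mathcal B'$ of a matroid, there is a bijection $c\mapsto c'$ from $\mathcal B$ to $\mathcal B'$ such that $(\mathcal B\setminus\{c\})\cup\{c'\}$ is a basis for every $c\in\mathcal B$.

**(F3) Chernoff bound.** If $X$ is a sum of independent random variables in $[0,\theta]$ and $t\ge6\,\mathbb EX$, then $\Pr(X\ge t)\le2^{-t/\theta}$.

## 3. COOPERATIVE ESTIMATION PROBLEM

### 3.1 Class of estimators

We consider local filters

$$\dot\chi_k=F_k\chi_k+\sum_{j\text{ linked to }k}K_{kj}M_{kj}\chi_j+L_kz^{(k)},\qquad \hat x_k=H_k\chi_k, \tag{2}$$

where $M_{kj}\chi_j$ is the message from $j$ to $k$. In stacked form, $\dot\chi=F\chi+Lz$ and $\hat x=H\chi$.

**Definition 1.** The estimator (2) has *width at most $d$* if every message has dimension at most $d$ and $\dim\chi_k\le d\,\delta_k$ for all $k$.

The estimators of Wu et al. (2014) have width at most $n$.

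**Problem 1.** Find an estimator (2) with the following two properties.

(i) The matrix $F$ is Hurwitz.

(ii) For $\xi=0$, $\eta=0$ and all initial states, $x-\hat x\to0$ exponentially.

Let $d^*$ be the least width of a solution. By (ii), the part of (1), (2) that is observable from $x-\hat x$ is stable. Hence every solution satisfies, for $\chi(0)=0$ and some finite $\gamma$ and $P$,

$$\int_0^\infty\|x-\hat x\|^2dt\le\gamma^2\int_0^\infty(\|\xi\|^2+\|\eta\|^2)\,dt+x(0)^\top Px(0). \tag{3}$$

### 3.2 Detectability across cuts

For unstable $\lambda$ and $S\subset V$, the complex eigenvectors that $S$ cannot see form the space

$$\mathcal U_\lambda(S)=\{v:\ Av=\lambda v,\ \ C_jv_j=C_kv_k\text{ for all }k\in S,\ j\in\mathcal N_k\}.$$

**Definition 2.** The *deficiency* of $S$ and the *cut index* of the network are

$$\nu_\lambda(S)=\dim\{v_S: v\in\mathcal U_\lambda(S)\},\qquad \Phi=\max_{\operatorname{Re}\lambda\ge0}\ \max_{\emptyset\ne S\ne V}\frac{\nu_\lambda(S)}{b(S)}.$$

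Assumption 1 says that $\nu_\lambda(V)=0$ for all unstable $\lambda$. We can now state the main result.

**Theorem 1.** *There is an absolute constant $c_0$ such that, for all agents (1) satisfying Assumption 1 and every connected undirected communication graph, Problem 1 is solvable and*

$$\Phi\le d^*\le c_0\,(n^3+\Phi)\log^5(nN).$$

*The lower bound holds for the largest message dimension alone, whatever the orders of the filters.*

We prove the lower bound here and the upper bound in Section 4. The rank estimate below is a form of the nullity theorem (Fiedler and Markham, 1986).

**Lemma 1.** *Let (2) solve Problem 1 with messages of dimension at most $d$, and let $T(s)=H(sI-F)^{-1}L$. For every unstable $\lambda$ and every $S\subset V$,*

$$T(\lambda)Cv=v\ \text{ whenever }Av=\lambda v,\qquad \operatorname{rank}T(\lambda)_{S,S^c}\le d\,b(S). \tag{4}$$

*Consequently, $d\ge\Phi$.*

**Proof.** The functions $x=e^{\lambda t}v$ and $\chi=e^{\lambda t}(\lambda I-F)^{-1}LCv$ form a complex undisturbed solution. Its error $e^{\lambda t}(v-T(\lambda)Cv)$ must decay, which gives the first claim.

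Let $Z=\operatorname{im}F_{S,S^c}$, so that $\dim Z\le d\,b(S)$. Consider the map

$$(\chi_S,\zeta)\mapsto(\lambda I-F_{S,S})\chi_S-\zeta,\qquad\zeta\in Z.$$

It is onto because $\lambda I-F$ is invertible, so its kernel has dimension $\dim Z$. If $(\lambda I-F)\chi$ vanishes on $S$, then $(\chi_S,F_{S,S^c}\chi_{S^c})$ lies in this kernel. Hence the $(S,S^c)$ block of $(\lambda I-F)^{-1}$ has rank at most $\dim Z$. The second claim follows since $H$ and $L$ are block diagonal.

For $v\in\mathcal U_\lambda(S)$, the measurements $Cv$ vanish on $S$. Thus $v_S\in\operatorname{im}T(\lambda)_{S,S^c}$, and $\nu_\lambda(S)\le d\,b(S)$. ∎

**Remark 1.** If every measurement edge is also a link, then $\Phi\le n$. Indeed, suppose that $v\in\mathcal U_\lambda(S)$ vanishes at the at most $b(S)$ nodes of $S$ that have a link to $S^c$. Then $v_S$, extended by zero, lies in $\mathcal U_\lambda(V)=\{0\}$. This is why no cut obstruction appears in the setting of Wu et al. (2014). □

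## 4. COOPERATIVE ESTIMATION DESIGN

As in Wu et al. (2014), agent $k$ keeps a copy of $x_j$ for every $j\in\bar{\mathcal N}_k$. Copies of the same state may now be far apart in the communication graph. We decompose this graph, choose which copies to compare, route the comparisons, and finally compute stabilizing gains.

### 4.1 Decomposition of the communication graph

A *hierarchy* is obtained by partitioning $V$ recursively, each time into at least two parts, until only singletons remain. The sets that occur are called *clusters*. There are fewer than $2N$ of them.

Let $R$ be a child of the cluster $S$. For each link leaving $R$, its end in $R$ is called an *exit* of $R$. Different links give different exits, even at the same node. The exits of all children of $S$ are the *portals* of $S$. For $U\subset S$, let $\pi_S(U)$ be the number of portals of $S$ at nodes of $U$.

The next lemma is a variant of the decomposition of Räcke (2002). We include a proof because we need (5) with the smaller side measured by volume.

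**Lemma 2.** *There is a hierarchy in which every cluster is connected, every node lies in at most $\ell$ clusters, and every cluster $S$ with $|S|\ge2$ satisfies*

$$\pi_S(U)\le12\ell\;e(U,S\setminus U)\quad\text{for all }U\subset S\text{ with }\operatorname{vol}(U)\le\tfrac12\operatorname{vol}(S). \tag{5}$$

**Proof.** Call $S$ *good* if $e(U,S^c)\le4\ell\,e(U,S\setminus U)$ for all $U$ as in (5). The set $V$ is good. A good set is connected, since otherwise its component $U$ of least volume would have $b(U)=0$.

Let $S$ be good with $|S|\ge2$. Put $f(R)=1+\ell^{-1}\log_2\operatorname{vol}(R)\in[1,2]$. Among the partitions of $S$ whose parts are singletons or have volume at most $\operatorname{vol}(S)/2$, choose one minimizing $\sum_Rb(R)f(R)$. Its parts are the children of $S$.

Let $R$ be a child, and let $\emptyset\ne U\subset R$ with $\operatorname{vol}(U)\le\operatorname{vol}(R)/2$. Then $f(U)\le f(R)-1/\ell$. Splitting $R$ into $U$ and $R\setminus U$ therefore changes the objective by at most

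$$4e(U,R\setminus U)-e(U,R^c)/\ell .$$

By minimality this is nonnegative. So $R$ is good, and the recursion can continue. The volume at least halves at every step that does not reach a singleton, which bounds the number of clusters containing a node.

Now let $U\neq\emptyset$ be as in (5). Replace the partition by $U$ and the nonempty sets $R\setminus U$. We have

$$b(R\setminus U)-b(R)=e(R\cap U,R\setminus U)-e(R\cap U,R^c).$$

Hence the objective changes by at most $2b(U)+2e(U,S\setminus U)-\pi_S(U)$, which must be nonnegative. Since $S$ is good, $b(U)\le(1+4\ell)\,e(U,S\setminus U)$. This gives (5). ∎

We fix this hierarchy. A cluster *separates* a pair of nodes if it contains exactly one of them.

### 4.2 Selection of the comparisons

Fix an unstable $\lambda$. Let $Y_k$ be the space of tuples $(v_j^{(k)})_{j\in\bar{\mathcal N}_k}$ satisfying

$$A_jv_j^{(k)}=\lambda v_j^{(k)},\qquad C_jv_j^{(k)}=C_kv_k^{(k)},$$

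and let $Y=\bigoplus_kY_k$. Since each $(A_j,C_j)$ is detectable, a tuple in $Y_k$ is determined by $v_k^{(k)}$.

A *comparison* $c=(k,l,j,i)$, with $k\ne l$, $j\in\bar{\mathcal N}_k\cap\bar{\mathcal N}_l$ and $1\le i\le n_j$, is the linear functional $(v_j^{(k)}-v_j^{(l)})_i$ on $Y$. Its *ends* are $k$ and $l$. A set of comparisons is *complete* if its only common zero in $Y$ is $0$.

**Lemma 3.** *Let $\kappa=2(8\Phi+1)\ell$. There is a complete set of $\dim Y$ comparisons such that:*

*(a) every cluster $S$ separates the ends of at most $\kappa\,b(S)$ of them;*

*(b) for each $(j,i)$, every node is an end of at most two of them, and $j$ occurs only if $\lambda$ is an eigenvalue of $A_j$.*

**Proof.** Let $Q\subset V$. An element of $\bigoplus_{k\in Q}Y_k$ satisfies all comparisons inside $Q$ exactly when all its copies come from one vector $v\in\mathcal U_\lambda(Q)$. It is then determined by $v_Q$. So for any partition $\mathcal P$ of $V$, the comparisons inside the parts span a subspace of $Y^*$ of codimension

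$$\sum_{Q\in\mathcal P}\nu_\lambda(Q)\le\Phi\sum_{Q\in\mathcal P}b(Q). \tag{6}$$

For $\mathcal P=\{V\}$, this shows that the comparisons span $Y^*$.

In the rest of the proof, $S$ ranges over the clusters other than $V$. For a basis $\mathcal B$ of $Y^*$ consisting of comparisons, let $t_S\,b(S)$ be the number of its members separated by $S$. Choose $\mathcal B$ to minimize $\sum_S2^{t_S}$. Put $\beta_S=2^{t_S}/b(S)$. For a comparison $c$, let $\beta(c)$ be the sum and $\bar\beta(c)$ the maximum of $\beta_S$ over the clusters separating its ends. Then $\beta(c)\le2\ell\bar\beta(c)$.

Choose a second basis $\mathcal B'$ greedily in increasing order of $\bar\beta$. For $t\ge0$, let $\mathcal P_t$ be the partition generated by the clusters with $\beta_S>t$. A comparison lies inside a part exactly when $\bar\beta(c)\le t$. Every link between different parts leaves one of the generating clusters. By (6),

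$$\#\{c\in\mathcal B':\bar\beta(c)>t\}\le2\Phi\sum_{\beta_S>t}b(S).$$

Integration over $t$ gives $\sum_{c\in\mathcal B'}\beta(c)\le4\ell\Phi\sum_S2^{t_S}$.

Let $c\mapsto c'$ be the bijection in (F2). On $[0,1]$ we have $1-2^{-x}\ge x/2$ and $2^x-1\le x$. Thus removing $c$ from $\mathcal B$ lowers the objective by at least $\beta(c)/2$, and then adding $c'$ raises it by at most $\beta(c')$. Minimality gives $\beta(c)\le2\beta(c')$. Summing over $c$,

$$\sum_St_S2^{t_S}\le\tau\sum_S2^{t_S},\qquad\tau=8\ell\Phi .$$

So $\sum_S(t_S-\tau)2^{t_S-\tau}\le0$. There are at most $2^\ell$ terms, each at least $-1$. Hence $t_S\le\tau+\ell=\kappa/2$ for all $S$.

For fixed $(j,i)$, the members of $\mathcal B$ form a forest on $V$, because they are independent. The forest has no edges unless $\lambda$ is an eigenvalue of $A_j$. Order $V$ so that every cluster is an interval, and replace each tree by the path through its nodes in this order. The span is unchanged. A cluster separates at most two edges of such a path, and none unless it separated an edge of the tree. This proves (a) and (b). ∎

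A *mode* is a real monic irreducible factor $\varphi$ of $\det(sI-A)$ with unstable roots. We apply Lemma 3 to one root $\lambda_\varphi$ of each mode. Since $\dim Y_k\le\dim\ker(A_k-\lambda I)$, this yields at most $nN$ comparisons in total. By (b), node $k$ is an end of at most $m\delta_k$ of them, where $m=2n^2$.

### 4.3 Sharing links between modes

A *bus* is a subtree of the communication graph with at least one link. A *route* for a comparison is a sequence of nodes from one of its ends to the other. Each consecutive pair, called a *hop*, is assigned to a bus containing both nodes.

In Section 4.4, hops of different modes on one bus will share a single scalar signal. Each interior node of a route will have to store a model of the mode. We therefore need few buses per link, and also short routes whose interior nodes are evenly spread.

**Lemma 4.** *There are buses, and routes for all selected comparisons, such that:*

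*(a) each link lies on $O(\ell^4)$ buses;*

*(b) each bus carries $O(\kappa)$ hops of each mode;*

*(c) node $k$ occurs $O(m\ell^3\delta_k)$ times as an interior node of a route.*

**Proof.** Give node $k$ a set of $\delta_k$ *slots*. In Steps 1 to 3, $S$ is a cluster with $|S|\ge2$ and $W=W_S$ is its number of portals. Note that $2\le W\le\operatorname{vol}(S)$.

*Step 1: Assigning slots to portals.* Let $\sigma=\lceil\operatorname{vol}(S)/W\rceil$, so that $\operatorname{vol}(S)\le W\sigma<2\operatorname{vol}(S)$. List the slots of $S$ cyclically, in depth-first order of a spanning tree of $S$. Take $W$ consecutive intervals of $\sigma$ slots from this list. Every slot lies in one or two intervals.

The closed tour around the tree provides a walk through the nodes of each interval. These walks are disjoint pieces of at most two laps, so each link lies on at most four of them.

Form a flow network with the following arcs:

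- from a source to each $k\in S$, with capacity $\pi_S(\{k\})$;
- along each link inside $S$, with capacity $12\ell$ in each direction;
- from each node to each interval containing one of its slots, with infinite capacity;
- from each interval to a sink, with capacity $4$.

Consider a finite cut whose source side meets $S$ in $U$. Its capacity is at least

$$W-\pi_S(U)+12\ell\,e(U,S\setminus U)+4\,\#\{\text{intervals meeting }U\}.$$

If $\operatorname{vol}(U)\le\operatorname{vol}(S)/2$, this is at least $W$ by (5). Otherwise $U$ meets more than $\operatorname{vol}(S)/(2\sigma)>W/4$ intervals, and the capacity is again at least $W$.

An integral flow of value $W$ thus joins each portal $a$ by a path to an interval $Z_a$. Let $\Gamma_a$ be the union of this path and the walk of $Z_a$. It is connected and contains the nodes of $a$ and of $Z_a$. Each link lies in $O(\ell)$ of the graphs $\Gamma_a$, and each slot lies in at most eight of the sets $Z_a$.

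*Step 2: Joining portals.* Consider a family of sets of portals in which each portal occurs at most three times. Order each set and pair its consecutive members. By (5), a cut of $S$ with $t$ links separates $O(\ell t)$ pairs. By (F1), the pairs can be joined inside $S$ with $O(\ell^2)$ paths per link.

Adding the graphs $\Gamma_a$, we obtain for each set $Q$ of the family a connected subgraph of $S$ containing all $\Gamma_a$, $a\in Q$. We call it the *hull* of $Q$. Each link lies in $O(\ell^2)$ hulls of the family.

*Step 3: The buses.* Number the portals of $S$ modulo $W$. For each $i\ge0$ with $2^i<W$, the hulls of the sets $\{a,a+2^i\}$ are the *shift buses*, indexed by $(i,a)$.

To each exit $a$ of each child $R$, assign a set $Q_a$ of portals of $S$ with

$$|Q_a|=\left\lceil\frac{W\operatorname{vol}(R)}{\operatorname{vol}(S)\,b(R)}\right\rceil. \tag{7}$$

Each size is at most $W$, and the sizes sum to at most $2W$. We can therefore put every portal in at most two of these sets.

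If $|R|\ge2$, every exit of $R$ is also a portal of $R$, so $W_R\ge b(R)$. Partition the portals of $R$ into sets $P_a$, one for each exit, with $|P_a|\le2W_R/b(R)$.

The *lift bus* of $a$ is the hull of $Q_a\cup\{a\}$ in $S$, together with the hull of $P_a\cup\{a\}$ in $R$ if $|R|\ge2$. It is connected, because both hulls contain the node of $a$.

Each cluster has been used for $O(\ell)$ families of hulls, and each link lies inside at most $\ell$ clusters. Replacing every bus by a spanning tree gives (a). Buses consisting of one node are discarded at the end.

*Step 4: Random routes.* Routes are chosen independently for different comparisons. Let $S^*$ be the smallest cluster containing both ends of a comparison. Each end sends a token up the hierarchy to $S^*$. A token *moves to portal $a$* by hopping to the node of a uniformly chosen slot in $Z_a$.

A token passes from a child $R$ into its parent $S$ as follows.

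1. If $R$ is a singleton, it chooses an exit $a$ uniformly. Otherwise it takes the exit $a$ for which $P_a$ contains its current portal.
2. It moves on the lift bus of $a$ to a uniformly chosen portal $a'\in Q_a$.
3. It draws a uniform portal $a''$ of $S$, independently of the past. It moves there on shift buses, following the binary digits of $a''-a'\bmod W$ in increasing order.

In $S^*$ both tokens use the same $a''$. A last hop on the shift bus $(0,a'')$ joins them.

*Step 5: Loads.* A token finishes each non-singleton cluster at a uniform portal. It therefore takes any given exit of $R$ with probability at most $2/b(R)$. At most $\kappa b(R)$ tokens of one mode leave $R$, and at most $m\operatorname{vol}(R)$ tokens leave $R$ in total.

Hence a lift bus carries at most $2\kappa$ hops of one mode in expectation. By (7), the expected number of tokens entering $S$ at a given portal is at most

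$$4\kappa\ \text{ for one mode},\qquad 4m\operatorname{vol}(S)/W\le4m\sigma\ \text{ for all modes together}. \tag{8}$$

For each token, $a''-a'$ is uniform and independent of $a'$. After any number of digits, its position is thus $a'$ plus an independent shift, whose law is the same for all tokens. So (8) also bounds the expected number of tokens at a portal after each digit.

It follows that a shift bus carries $O(\kappa)$ hops of one mode in expectation. Since $|Z_a|=\sigma$, a slot receives $O(m)$ expected visits for each digit in each cluster, and $O(m\ell^2)$ in total.

One route uses a given bus at most three times and a given slot $O(\ell^2)$ times. There are $2^{O(\ell)}$ buses, modes and slots, and $\kappa\ge\ell$. By (F3) and a union bound, (b) and (c) hold together with positive probability. Finally, delete all hops from a node to itself and all buses without links. ∎

### 4.4 Filter gains design

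It remains to turn the routes into a stable estimator. We use generic static gains followed by one dynamic compensator, in the tradition of Davison and Wang (1973), Corfmat and Morse (1976), and Wang and Morse (2018).

**Lemma 5.** *Suppose that a complete set of comparisons, with routes, is given for every mode. Let each link lie on at most $\beta$ buses, let each bus carry at most $\theta$ hops of each mode, and let node $k$ occur $s_k$ times as an interior node. Then Problem 1 has a solution with messages of dimension at most $\beta\theta+2$ and*

$$\dim\chi_k\le3n(p_k+1+2s_k)+2(\beta\theta+2)\delta_k .$$

**Proof.** *Step 1: An extended model.* Let $\Pi_j^\varphi$ be the real spectral projection of $A_j$ onto $\ker\varphi(A_j)^n$. For a comparison $(k,l,j,i)$ of mode $\varphi$, the signal $f=(\Pi_j^\varphi x_j)_i$ satisfies $\varphi(d/dt)^nf=0$ along undisturbed solutions. At each interior node of its route, place a *relay* with state $(f,\dot f,\dots,f^{(n\deg\varphi-1)})$ and companion dynamics. Its order is at most $2n$.

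Let $w_k$ consist of the relays at node $k$ and the copies $x_j^{(k)}=x_j$, $j\in\bar{\mathcal N}_k$. Then $\dim w_k\le n(p_k+1+2s_k)$. Along undisturbed solutions, $w=\Theta x$ for a constant matrix $\Theta$, and

$$\dot w=\mathcal Aw,\qquad\mathcal A=\operatorname{diag}(\mathcal A_1,\dots,\mathcal A_N).$$

Each position on a route has a *value*, which is a linear function of the local state. It is the first relay coordinate at an interior position, and $(\Pi_j^\varphi x_j^{(k)})_i$ at the end $k$.

Split each bus into $\theta$ *lanes*, so that no lane carries two hops of the same mode. Define a matrix $\mathcal C$ with two kinds of rows $\mathcal C_a$:

- one row for each component of $C_jx_j^{(k)}-C_kx_k^{(k)}$, with *domain* $\{k\}$;
- one row for each lane, equal to the sum over its hops of the difference of the two values, with the nodes of the bus as its domain.

Let $z_a$ be the corresponding measurement for the first kind, and $z_a=0$ for the second. Without disturbances, $z_a=\mathcal C_a\Theta x$.

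The pair $(\mathcal A,\mathcal C)$ is detectable. To see this, let $\mathcal Aw=\lambda w$ and $\mathcal Cw=0$, where $\lambda$ is an unstable eigenvalue of $\mathcal A$. After conjugation, $\lambda=\lambda_\varphi$ for some mode $\varphi$. The measurement rows show that the copies form an element of $Y$.

All relays and values of other modes vanish. The lane rows then force the value to be constant along each route of mode $\varphi$. Since $\Pi_j^\varphi$ fixes $\ker(A_j-\lambda I)$, the comparisons of this mode vanish. By completeness all copies are zero, and so are all values. The state of a relay of mode $\varphi$ is its value times $(1,\lambda,\lambda^2,\dots)$. Hence $w=0$.

*Step 2: Simple unstable eigenvalues.* Let $g_a$ be a vector of free parameters supported on the domain of row $a$, and put

$$\mathcal A_g=\mathcal A-\sum_ag_a\mathcal C_a,\qquad\det(sI-\mathcal A_g)=P_0(s)P_1(s,g).$$

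Here $P_0$ collects the irreducible factors in $\mathbb C[s,g]$ that do not involve $g$, and both polynomials are monic in $s$.

Each scalar parameter multiplies a matrix of rank at most one, so the determinant is affine in it. Hence $P_1$ has no repeated factor. By Gauss's lemma, its discriminant in $s$ is a nonzero polynomial in $g$, unless $P_1=1$.

Next, let $\lambda$ be unstable. Take a blockwise polar decomposition $\lambda I-\mathcal A=Q\Xi$, with $Q$ unitary and $\Xi\ge0$. The complex vectors $g_a=Q\mathcal C_a^\top$ have the required supports, and they give

$$\lambda I-\mathcal A_g=Q(\Xi+\mathcal C^\top\mathcal C).$$

This matrix is invertible by detectability, so $P_0(\lambda)\ne0$. We can therefore fix a real $g$ for which all unstable eigenvalues of $\mathcal A_g$ are simple.

*Step 3: A scalar compensator.* The pair $(\mathcal A_g,\mathcal C)$ is still detectable. By simplicity and the Hautus test, generic real vectors $\alpha$ and $g_0$ make $(\mathcal A_g,g_0,\alpha^\top\mathcal C)$ stabilizable and detectable. With $\rho_a=z_a-\mathcal C_a\hat w$, consider

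$$\dot{\hat w}=\mathcal A\hat w+\sum_ag_a\rho_a+g_0u,\qquad u=\mathcal K(s)\sum_a\alpha_a\rho_a . \tag{9}$$

A strictly proper observer-based compensator $\mathcal K$ of order $\dim w$ makes the state matrix of (9) Hurwitz.

After a small perturbation, the state matrix of $\mathcal K$ has distinct eigenvalues. Then $\mathcal K$ is a parallel connection of at most $\dim w$ real blocks of order at most two. Give node $k$ at most $\dim w_k$ of these blocks. Its estimate $\hat x_k$ is the component $\hat x_k^{(k)}$ of $\hat w_k$.

*Step 4: Local implementation.* The nonlocal signals in (9) are the lane residuals and the input and output of $\mathcal K$. Each is a sum of local terms $\iota_k$ over a tree, and is needed only on that tree. For a lane the tree is its bus. For $\mathcal K$ it is a spanning tree.

Choose a root for each tree, and implement each sum by

$$\varepsilon\dot q_k=-q_k+\iota_k+\sum_{j\text{ child of }k}q_j,\qquad\varepsilon\dot r_k=-r_k+r_{\operatorname{parent}(k)}. \tag{10}$$

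At the root, $q_k$ replaces $r_{\operatorname{parent}(k)}$. Node $k$ uses $r_k$ in place of the sum. Each lane contributes to the input of $\mathcal K$ at its root.

The lags must not disturb the cancellation on a lane. Let $\mathcal C_{a,k}$ be the block of the lane row $\mathcal C_a$ at node $k$, and let $h_k$ be the depth of $k$ in the bus. We use

$$\iota_k=-\mathcal C_{a,k}(I+\varepsilon\mathcal A_k)^{h_k+1}\hat w_k .$$

If $\hat w=w=\Theta x$ for an undisturbed solution $x$, the first equation in (10) is solved by

$$q_k=-\sum_{j\text{ in the subtree of }k}\mathcal C_{a,j}(I+\varepsilon\mathcal A_j)^{h_k}w_j .$$

At the root this equals $-\mathcal C_aw=0$. Setting all remaining lag and compensator states to zero, we obtain an estimator trajectory with $\hat x=x$. Property (ii) therefore follows from property (i).

For (i), let $\chi_s$ collect the states of (9) and $\chi_f$ those of (10). With $z=0$,

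$$\dot\chi_s=F_{11}\chi_s+F_{12}\chi_f,\qquad\varepsilon\dot\chi_f=(F_{21}+\varepsilon E(\varepsilon))\chi_s+F_{22}\chi_f,$$

where $E$ is polynomial in $\varepsilon$. The lags are connected acyclically, so $F_{22}+I$ is nilpotent. The matrix $F_0=F_{11}-F_{12}F_{22}^{-1}F_{21}$ is the Hurwitz state matrix of (9).

Put $\psi=\chi_f+F_{22}^{-1}F_{21}\chi_s$, and add the standard quadratic Lyapunov functions of $F_0$ and $F_{22}$, evaluated at $\chi_s$ and $\psi$. The derivative is at most

$$-\|\chi_s\|^2-\varepsilon^{-1}\|\psi\|^2+c_1\|\psi\|(\|\chi_s\|+\|\psi\|),$$

with $c_1$ independent of $\varepsilon\le1$. Hence $F$ is Hurwitz for small $\varepsilon>0$.

The estimator has the form (2). Each sum costs two states per node of its tree and one signal per link and direction. This gives the stated bounds. ∎

**Proof of Theorem 1.** The lower bound is Lemma 1. By Lemmas 3 and 4, we can apply Lemma 5 with

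$$\beta=O(\ell^4),\qquad\theta=O((1+\Phi)\ell),\qquad s_k=O(n^2\ell^3\delta_k).$$

The resulting width is $O(n^3\ell^3+(1+\Phi)\ell^5)$, and $\ell=O(\log(nN))$. ∎

For sufficiently heterogeneous agents, no logarithm is needed.

**Corollary 1.** *In the setting of Theorem 1, suppose that each unstable eigenvalue belongs to at most $\mu$ agents. Then $d^*\le2n\mu+3n+4$.*

**Proof.** For each mode, $\dim Y\le n\mu$. Use one spanning tree as the only bus, and route every comparison in one hop. Lemma 5 applies with $\beta=1$, $\theta=n\mu$ and $s_k=0$. ∎

**Remark 2.** The design is centralized and offline, and we claim no bound on its running time or on the gains. A prescribed decay rate $\alpha_0$ is obtained by applying Theorem 1 to the matrices $A_k+\alpha_0I$ and then subtracting $\alpha_0I$ from $F$. Assumption 1 and $\Phi$ then refer to the shifted system. □

## 5. NECESSITY OF A LOGARITHMIC FACTOR

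One might expect a bounded cut index to give a width independent of $N$. The next result excludes this for all estimators (2), including those that mix signals instead of routing them.

**Theorem 2.** *For every $h\ge1$ there is a detectable network of $N=2^{h+2}-3$ scalar agents, communicating on a path, with $\Phi=1/2$ and $d^*\ge h/3$.*

**Proof.** A *block* of height $0$ is a single node. A block of height $i\ge1$ is a sequence

$$J=(a,\ J',\ j,\ J'',\ a'),$$

where $J'$ and $J''$ are blocks of height $i-1$. We call $j$ its *center* and $a,a'$ its left and right *ends*. The communication path is one block of height $h$. Centers have $A_j=0$, all other agents have $A_k=-1$, and all $C_k=1$. Both ends of a block measure its center, and there are no other measurements. Assumption 1 holds.

The number $\nu_0(S)$ counts the centers in $S$ whose two ends lie outside $S$. The maximal interval of $S$ containing such a center lies strictly inside its block, and so has two boundary links. It cannot contain two such centers: their blocks would be nested, and the outer center would lie outside the inner block. Thus $\nu_0(S)\le b(S)/2$, with equality when $S$ is a single center.

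Now take a solution of width $d$. For $x$ supported on the centers, split $Cx=z^-+z^+$ into the measurements at left ends and at right ends. Put $T^\pm x=T(0)z^\pm$. By (4),

$$T^-x+T^+x=x. \tag{11}$$

For a block $J$, let $X_J$ be spanned by the unit vectors at the centers of the blocks strictly containing $J$. Write $<J$ and $>J$ for the nodes to the left and right of $J$. Define

$$\varrho_1(J)=\operatorname{rank}\big[X_J\ni x\mapsto((T^-x)_{>J},(T^+x)_{<J})\big],$$

$$\varrho_2(J)=\operatorname{rank}\big[X_J\ni x\mapsto(T^+x)_{<J}\big].$$

For $x\in X_J$, the vector $z^-$ is supported to the left of $J$ and $z^+$ to the right. The rank bound in (4) gives $\varrho_1(J)\le2d$ and $\varrho_2(J)\le d$.

Passing from $J$ to $J'$ or $J''$ adds some rows and the column of the center $j$. So neither rank decreases. Suppose that both $\varrho_1(J')=\varrho_1(J)$ and $\varrho_2(J'')=\varrho_2(J)$.

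By the first equality, the new column is a combination of the others. Hence some $x\in X_{J'}=X_{J''}$ satisfies

$$x_j=1,\qquad(T^-x)_{>J'}=0,\qquad(T^+x)_{<J'}=0 .$$

In particular, $(T^-x)_j=0$ and $(T^+x)_{<J}=0$. By the second equality, row $j$ of $T^+$ on $X_{J''}$ is a combination of the rows to the left of $J$. Therefore $(T^+x)_j=0$, which contradicts (11).

So $\varrho_1+\varrho_2$ strictly increases for at least one of $J'$ and $J''$. Descending $h$ times gives $h\le3d$. ∎

## 6. EXAMPLE

Take $N=2M$ scalar agents communicating on the path $1,2,\dots,2M$, with $C_k=\widetilde B_k=1$. For $i\le M$, let $A_i=-1$ and $A_{M+i}=\lambda_i\ge0$, and let agent $i$ measure agent $M+i$. There are no other measurements. All information about the unstable agents must cross the middle link.

If all $\lambda_i$ are equal, the right half has deficiency $M$ and one boundary link, so $d^*\ge N/2$. If the $\lambda_i$ are distinct, Corollary 1 gives $d^*\le9$ for every $N$. The two graphs alone therefore do not decide whether estimation is scalable.

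Sharing a link can cost robustness. Let the $\lambda_i$ be distinct points of $[1,1+\epsilon]$, with $\epsilon\le1$, and take any solution of width less than $M$. Let $\widetilde T(s)$ be its $M\times M$ transfer matrix from the measurements to the estimates in the right half. By (4), $\widetilde T(1)$ is singular and $\widetilde T(\lambda_i)$ fixes the $i$-th unit vector. Cauchy's estimate gives $\|\widetilde T'(s)\|\le\|\widetilde T\|_\infty$ for real $s\ge1$. Hence

$$1\le\|\widetilde T(1)-I\|\le\epsilon\sqrt M\,\|\widetilde T\|_\infty ,$$

and the level in (3) satisfies $\gamma\ge\omega/(\epsilon\sqrt M)$.

In contrast, the centralized estimator

$$\hat x_i=0,\qquad\dot{\hat x}_{M+i}=-\lambda_i\hat x_{M+i}+2\lambda_iz_{i,M+i}$$

has a level bounded independently of $\epsilon$ and $M$. Here $\Phi\le1$, so the upper bound in Theorem 1 is below $M$ for large $M$. At that width, the ratio of $\gamma$ to the centralized level cannot be bounded in terms of $n$ and $N$.

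## 7. CONCLUSION

For detectable heterogeneous agents with relative measurements and a connected undirected communication graph, we have shown that one cut index determines the least width of an LTI cooperative estimator, up to a polylogarithmic factor and a term depending on the agent order. Only agents that share an unstable eigenvalue compete for links. For agents of bounded order, the worst-case factor lies between $\log N$ and $\log^5N$, up to constants. Its exact order remains open, as do the corresponding questions for directed communication, for agents with control inputs, and for a prescribed $\mathcal H_\infty$ level.
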